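# Mini-batch SGD beyond the mean loss: almost sure conditions of convergence, a gap in the tail index, loss spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

For problems with power-law spectra, the known convergence conditions of mini-batch SGD concern the loss averaged over all choices of batches. We find the conditions that govern a single run. We treat least squares problems with eigenvalues $\lambda_k\asymp k^{-\nu}$, at constant learning rate, momentum and batch size, without approximating the sampling noise. The features may be Gaussian, log-concave or, more generally, delocalized. We prove that 1) a run diverges exponentially if and only if the moment of order $p_c=2\nu/(2\nu-1)$ of the residual does, so that the tail index $p_*$ of SGD never lies in $(0,p_c)$; 2) on the other side of a sharp transition, the loss is typically of order $t^{-\xi}$, with the exponent known from the mean loss, but has spikes of height $t^{2/p_*-\xi}$, which decide almost sure convergence; 3) for Gaussian features, the mean-square stability boundary is never the true one if $\nu>2$, while for $1<\nu<2$, no momentum and a large effective dimension it is exactly the true one.

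## 1 Introduction

Mini-batch Stochastic Gradient Descent (SGD) with learning rate $\alpha$ and momentum $\beta$ is the iteration
$$\mathbf w_{t+1}=\mathbf w_t-\alpha\nabla L_{\mathcal B_t}(\mathbf w_t)+\beta(\mathbf w_t-\mathbf w_{t-1}),\tag{1}$$
where $L_{\mathcal B_t}$ is the loss on a fresh batch of $b$ samples. The basic question about it is for which $\alpha,\beta,b$ a run converges, and how fast. We study this question for least squares problems with eigenvalues $\lambda_k\asymp k^{-\nu}$ and a target with spectral exponent $\zeta$. Such problems are the usual model of linearized networks and neural scaling laws.

Velikanov, Kuznedelev and Yarotsky (2023) answered the question for the *mean* loss. Under their Spectrally Expressible (SE) approximation of the noise, they computed its generating function and reduced stability to one spectral sum $\widetilde U(1)$. The mean loss grows exponentially if $\widetilde U(1)>1$. If $\widetilde U(1)<1$, it decays with the exponent
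$$\xi=\min(\zeta,\,2-1/\nu).$$
The two branches of the minimum are the signal-dominated and noise-dominated phases.

The mean need not describe a run. Sampling noise is multiplicative, so the mean can be dominated by exponentially rare sequences of batches. In finite dimension, a run is stable when the top Lyapunov exponent is negative (Chemnitz & Engel, 2024). Between the mean-square and Lyapunov thresholds SGD has heavy tails, whose index can be arbitrarily small (Gürbüzbalaban et al., 2021). This theory does not settle power-law problems. Since $\lambda_k\to0$, the Lyapunov exponent is never negative, and the dynamics remembers each fluctuation for a polynomially long time. We show that this memory produces a different stability condition.

**Outline and main contributions.** We replace the averaged noise propagators by random ones (Section 3) and obtain three groups of results.

1. We find the **exact condition of almost sure divergence** (Section 4). A run diverges exponentially if and only if $\mathbb E[L(\mathbf w_t)^{\nu/(2\nu-1)}]$ does. Hence the tail index of SGD has a **gap**: it is either zero or at least $p_c=2\nu/(2\nu-1)$. The **transition is sharp**, in the sense that divergence and power-law decay are separated by at most one batch size and, without momentum, by exactly one learning rate.

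2. We describe **individual loss trajectories** in the whole stable region (Section 5). The law $t^{-\xi}$ holds in probability, even where the mean loss explodes. The loss has **spikes** of height $t^{2/p_*-\xi}$. A run can therefore converge while the mean loss diverges, and can be unbounded while the mean loss converges.

3. For Gaussian features we determine **when the boundary $\widetilde U(1)=1$ is the true one** (Section 6). The answer changes at $\nu=2$. For large batches and $\beta=0$ the true threshold is
$$\alpha\lambda_1=2-\frac{4+o(1)}{(2\nu-1)\,b},$$
so the smallest eigenvalues affect the edge of stability at leading order in the noise.

Related work is in Appendix A, and the proofs are in Appendices B–F.

## 2 The setting and SGD dynamics

A linear model with kernel $\sum_k\lambda_k\phi_k(\mathbf x)\phi_k(\mathbf x')$ is trained with the quadratic loss on independent inputs $\mathbf x\sim\mathcal D$. The functions $\phi_k$ are orthonormal in $L^2(\mathcal D)$, the eigenvalues satisfy $\lambda_1\ge\lambda_2\ge\dots>0$, and the target lies in the closed span of the $\phi_k$. Let $u_t\in\ell^2$ be the coefficient vector of the residual, so that the loss is $L_t=\frac12\|u_t\|^2$. Put $H=\operatorname{diag}(\lambda_k)$ and $\phi=(\phi_k(\mathbf x))_k$. Then (1) becomes
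$$v_{t+1}=\beta v_t-\alpha H(I+N_t)u_t,\qquad u_{t+1}=u_t+v_{t+1},\qquad N_t=\frac1b\sum_{\mathbf x\in\mathcal B_t}\phi(\mathbf x)\otimes\phi(\mathbf x)-I,\tag{2}$$
with $v_0=0$. We always take $|\beta|<1$ and $0<\alpha\lambda_1<2(1+\beta)$, the region where the noiseless iteration converges.

**Power laws.** We assume
$$\lambda_k\asymp k^{-\nu},\qquad\sum_{k:\lambda_k\le\lambda}u_{0,k}^2\asymp\lambda^\zeta\quad(0<\lambda\le\lambda_1),\tag{3}$$
with $\zeta>0$ and, unless stated otherwise, $\nu>1$. We write
$$a=2-\frac1\nu,\qquad\xi=\min(\zeta,a),\qquad p_c=\frac2a=\frac{2\nu}{2\nu-1}\in(1,2).$$

**Delocalized features.** We assume the following, uniformly over orthonormal pairs $e,e'\in\ell^2$.

- **(A1)** $\mathbb E|\langle\phi,e\rangle|^r\le C_r$ for every $0<r<\infty$.
- **(A2)** The pair $(\langle\phi,e\rangle,\langle\phi,e'\rangle)$ has a density bounded by $C$.

These conditions hold for Gaussian features and for centered log-concave features. They also hold if, in some orthonormal basis, $\phi$ has independent centered coordinates with uniformly bounded moments and densities (Rudelson & Vershynin, 2015). They do not require the SE approximation to be exact.

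**Notation.** For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We set $\mathcal F_t=\sigma(N_s:s<t)$. Positive constants $c,C$ may depend on the problem, on $\alpha,\beta,b$ and on moment orders, but not on time.

## 3 Reduction to random propagators

**Volterra form.** Let $S_\lambda=\left(\begin{smallmatrix}1-\alpha\lambda&\beta\\-\alpha\lambda&\beta\end{smallmatrix}\right)$. Let $f_t$ be the residual of the noiseless iteration, and let $K_n$ be the diagonal operator with entries $-\alpha\lambda_k(1,0)S_{\lambda_k}^{n-1}(1,1)^T$. Then
$$u_t=f_t+\sum_{s=0}^{t-1}K_{t-s}N_su_s.\tag{4}$$
The power laws give
$$\|f_t\|^2\le C(1+t)^{-\zeta},\qquad\|K_n\|^2\le Cn^{-a},\qquad\|K_n\|^2\ge cn^{-a}\ \text{ for large }n.\tag{5}$$

**Random propagators.** The full response at time $t$ to noise injected at time $s$ is
$$G_{s,t}=\sum_{m\ge0}\ \sum_{s<t_1<\dots<t_m<t}K_{t-t_m}N_{t_m}K_{t_m-t_{m-1}}\cdots N_{t_1}K_{t_1-s}.\tag{6}$$
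This is the "gas" expansion of Velikanov et al. before squaring and averaging. The operator $G_{s,t}$ depends only on $N_{s+1},\dots,N_{t-1}$. We put
$$W_n=\|G_{0,n}\|,\qquad m_p(n)=\mathbb E\,W_n^p.$$
Collecting the terms that contain a given $N_j$ yields
$$G_{s,t}=G_{j,t}N_jG_{s,j}+Y,\qquad u_t=G_{j,t}N_ju_j+Y',\tag{7}$$
where $Y,Y'$ do not involve $N_j$. The following estimate for such expressions takes the place of the SE approximation. Vectors are included as operators $\mathbb R\to\ell^2$.

**Lemma 1.** *Let $Y,A,B$ be deterministic Hilbert–Schmidt operators, let $\Delta=\|Y\|+\|A\|\|B\|>0$, and put $\delta=1/16$. Then, for every finite $r$,*
$$\|AN_0B\|_r\le C_r\|A\|\|B\|,\qquad\mathbb E\|Y+AN_0B\|^{-2\delta}\le C\Delta^{-2\delta}.$$
*In particular, $\mathbb P(\|Y+AN_0B\|\ge c_1\Delta)\ge\frac12$ for some $c_1>0$. The constants depend only on $b$ and on (A1), (A2).*

Together with (7), this makes the moments $m_p(n)$ supermultiplicative up to a constant.

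**Proposition 1.** *For every $p>0$ the limit $g(p)=\lim_t\frac1t\log\mathbb E\|u_t\|^p$ exists, is nonnegative, and does not depend on the target. Moreover,*
$$g(p)=0\iff\sup_nm_p(n)<\infty\iff m_p(n)\le2c_1^{-p}\ \text{ for all }n.$$

We define the **tail index** as $p_*=\inf\{p>0:g(p)>0\}\in[0,\infty]$. The mean loss grows exponentially exactly when $g(2)>0$.

## 4 Stability analysis

**Almost sure divergence.** Our first main result identifies the moment that decides the fate of a run.

**Theorem 1.** *If $g(p_c)>0$, then $\liminf_t\frac1t\log L_t>0$ almost surely. If $g(p_c)=0$, then $\frac1t\log L_t\to0$ almost surely. Consequently,*
$$p_*=0\qquad\text{or}\qquad p_*\ge\frac{2\nu}{2\nu-1}.$$
*If instead $\frac12<\nu\le1$, the loss diverges exponentially almost surely for all $\alpha,\beta,b$.*

The last statement shows that the "eventual divergence" phase of Velikanov et al. is not an artifact of averaging.

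The proof formalizes the following feedback loop. The modes with $\lambda_k\lesssim1/T$ barely relax during $T$ steps, and they keep exciting the faster modes through the sampling noise. The largest spike in that time amplifies the residual by about $T^{1/p_*}$. By (5), a fraction $T^{-a/2}$ of the spike is deposited back into the slow modes. The gain of the loop is thus $T^{1/p_*-1/p_c}$, which exceeds one at large scales if $p_*<p_c$.

**Sharpness of the transition.** We call SGD

- **unstable** if $g(p_c)>0$;
- **stable** if $\sum_nm_p(n)<\infty$ for some $p\in(p_c,2]$;
- **critical** otherwise.

For Gaussian features, summability with $p=2$ is the condition $\widetilde U(1)<1$. Stable runs obey power laws (Section 5), and the next theorem shows that the critical case is exceptional.

**Theorem 2.**

1. *For fixed $b$, the stable and unstable sets are open in $(\alpha,\beta)$. If $g(2)>0$, then SGD is stable if and only if $p_*>p_c$.*
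2. *For all $\alpha,\beta$ there is a finite $b_c$ such that SGD is unstable for $b<b_c$ and stable for $b>b_c$.*
3. *For $\beta=0$ and any $b$ there is $\alpha_c\in(0,2/\lambda_1)$ such that SGD is stable for $\alpha<\alpha_c$, critical at $\alpha_c$, and unstable for $\alpha>\alpha_c$. If $g(2)>0$ at $\alpha_c$, then $p_*(\alpha)\to p_*(\alpha_c)=p_c$ as $\alpha\uparrow\alpha_c$.*

Theorem 4 gives cases where the last hypothesis holds, so the gap in Theorem 1 cannot be enlarged.

**Finite models.** Both regimes can be certified by an inequality involving finitely many steps (Proposition 1 and Lemma 4). They therefore persist in large finite models.

**Proposition 2.** *Keep only the first $d$ modes. If the full problem is unstable, then for all large $d$ the truncated loss diverges exponentially almost surely. If it is stable and $p<p_*$, then for all large $d$ the truncated residual satisfies $\|u_t\|_p\le Ct^{-\xi/2}$, with $C$ independent of $d$.*

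## 5 Loss trajectories in the stable regime

**Theorem 3.** *Suppose that SGD is stable.*

1. *For $0<p<p_*$ we have $\mathbb E L_t^{p/2}\asymp t^{-\xi p/2}$. Also,*
$$\lim_{M\to\infty}\ \inf_{t\ge1}\ \mathbb P\big(M^{-1}t^{-\xi}\le L_t\le Mt^{-\xi}\big)=1.$$
2. *Almost surely,*
$$\limsup_{t\to\infty}\frac{\log L_t}{\log t}=\frac2{p_*}-\xi.$$
3. *The index $p_*\in(p_c,\infty]$ is continuous in $(\alpha,\beta)$ on the stable set.*

**The condition of convergence.** Theorems 1 and 3 combine into one rule for all non-critical parameters:
$$p_*>2/\xi\ \Longrightarrow\ L_t\to0\ \text{ a.s.},\qquad\quad p_*<2/\xi\ \Longrightarrow\ \sup_tL_t=\infty\ \text{ a.s.}$$
The resulting phases are as follows.

| Tail index | Mean loss | Typical loss | Single run |
|---|---|---|---|
| $p_*>\max(2,2/\xi)$ | $t^{-\xi}$ | $t^{-\xi}$ | converges |
| $2<p_*<2/\xi$ | $t^{-\xi}$ | $t^{-\xi}$ | unbounded spikes |
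| $2/\xi<p_*<2$ | exponential growth | $t^{-\xi}$ | converges |
| $p_c<p_*<\min(2,2/\xi)$ | exponential growth | $t^{-\xi}$ | unbounded spikes |
| $p_*=0$ | exponential growth | exponential growth | diverges |

In the noise-dominated phase $2/\xi=p_c$, so every stable run converges. Unbounded spikes in a stable run belong to the signal-dominated phase. For a hard target with $\zeta=0.25$, they occur as soon as $p_*<8$.

**Label noise.** Suppose the labels carry independent, centered, nonzero noise with all moments finite. In the stable regime SGD then has a stationary solution whose $p$-th moment is finite for $p<p_*$ and infinite for $p>p_*$ (Appendix D.2). So $p_*$ is also the tail index in the sense of the literature on heavy tails.

## 6 Solutions for Gaussian features

For Gaussian features the SE approximation is exact, with parameter $\tau=-1$ (Bordelon & Pehlevan, 2022). The stability sum of Velikanov et al. becomes
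$$\widetilde U(1)=\sum_k\frac{\sigma_k}{b-\sigma_k},\qquad\sigma_k=\frac{(1+\beta)\,\alpha\lambda_k}{(1-\beta)\,(2+2\beta-\alpha\lambda_k)},\tag{8}$$
understood as $+\infty$ if $\sigma_1\ge b$. For $\beta=0$, let $\alpha_{\rm ms}$ be the learning rate at which $\widetilde U(1)=1$. Define an effective dimension by
$$\frac1{d_{\rm eff}}=\operatorname{Tr}H\int_0^{\lambda_1}\frac{d\lambda}{\mathcal T(\lambda)^2},\qquad\mathcal T(\lambda)=\sum_{\lambda_k\le\lambda}\lambda_k.$$
The integral converges exactly when $\nu<2$.

**Theorem 4.** *Let the features be Gaussian.*

1. *If $\nu>2$, then for every $\beta$ and $b$ SGD is still stable on the boundary $\widetilde U(1)=1$, and $p_*=2$ there. In particular, $\alpha_c>\alpha_{\rm ms}$ for $\beta=0$.*
2. *There is an absolute constant $c_*>0$ such that, if $1<\nu<2$, $\beta=0$ and $b\le c_*d_{\rm eff}$, then $\alpha_c=\alpha_{\rm ms}$.*
3. *If $\nu>1$, $\beta=0$ and $\lambda_1>\lambda_2$, then as $b\to\infty$*
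$$\alpha_{\rm ms}\lambda_1=2-\frac{4+o(1)}b,\qquad\alpha_c\lambda_1=2-\frac{4+o(1)}{(2\nu-1)\,b}.$$

Part 1 and the continuity of $p_*$ show that the mean loss can mislead in both directions. If $\zeta>1$, then just outside the boundary the mean loss explodes while almost every run converges. If $\zeta<1$, then just inside it the mean loss converges while almost every run is unbounded.

Part 2 is an exact equality for a fixed problem. For $\lambda_k=(k+k_0-1)^{-\nu}$ with an integer $k_0\ge1$, comparing sums with integrals gives $d_{\rm eff}\ge k_0\frac{2-\nu}{16(\nu-1)}$. The hypothesis thus holds if $k_0$ is large or $\nu$ is close to $1$.

Part 3 shows that the restriction on $b$ in part 2 cannot be dropped. For comparison, the top mode alone would remain almost surely stable up to $\alpha\lambda_1\approx2+4/b$ (cf. Schmid & Murray, 2026).

## 7 Discussion

On power-law problems, the stability of a run of SGD is decided by a moment of order between one and two, and the order is fixed by the decay of the spectrum. The exponent $\xi$ found for the mean loss describes typical runs throughout the stable region. The stability condition found for the mean loss is exact in some regimes and not in others.

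Several questions remain open. Conditions (A1) and (A2) exclude finite datasets, and also kernels whose eigenfunctions can form spatially localized combinations, such as translation-invariant kernels. The critical moment may be different there. With momentum, we have proved sharpness in the batch size but not in the learning rate. We have not determined the behavior of runs at critical parameters or at $p_*=2/\xi$, and parts 1 and 2 of Theorem 4 leave out $\nu=2$.

## A Related work

**Mean loss under power laws.** The signal-dominated and noise-dominated rates go back to Berthier et al. (2020) and Varre et al. (2021). Velikanov et al. (2023) added momentum, explicit constants and the stability condition. Later work treats general linear memory (Yarotsky & Velikanov, 2024), random features (Paquette et al., 2024) and critical learning rates of momentum methods (Wang et al., 2026). All these stability conditions concern the mean loss. We know of no earlier almost sure threshold for power-law problems.

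**Mean-square and Lyapunov stability.** In finite dimension, mean-square stability is analyzed by Wu et al. (2018) and Mulayoff & Michaeli (2024), and almost sure stability by Chemnitz & Engel (2024). Meterez et al. (2026) and Schmid & Murray (2026) compare the two notions.

**Heavy tails and spikes.** Gürbüzbalaban et al. (2021), Hodgkinson & Mahoney (2021) and Damek & Mentemeier (2024) derive heavy tails of finite-dimensional SGD from the theory of Kesten (1973). The first of these papers uses convexity to compare tail indices across learning rates and batch sizes, and Lemma 6 strengthens this idea. Gess & Heydecker (2026) study spikes of nonlinear SGD by large deviations.

**Disordered systems.** Expansion (6) resembles a disordered pinning model, except that its weights are centered operators, so the positivity used for those models is absent. We borrow several ideas from that field.

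- Directed polymers in weak disorder have tail index at least $1+2/d$, with equality at the critical point (Junk, 2022; Junk & Lacoin, 2024). This is the closest analogue of our gap. The concatenation of excursions in Lemma 3 follows the same work.
- Lemma 4 cuts trajectories at a fixed time and takes fractional moments, as in Derrida et al. (2009).
- The change at $\nu=2$ is an instance of the Harris criterion, established for pinning models by Alexander (2008), Derrida et al. (2009), Lacoin (2010) and others.

## B Details of the setting

For a Hilbert–Schmidt operator $A$, the series $A\phi=\sum_k\phi_kAe_k$ converges in $L^2$, and $A(\phi\otimes\phi)B$ means $A\phi\otimes B^*\phi$. In all our products the factors $A,B$ are independent of the noise between them. The products are therefore well defined, and algebraic identities follow by finite-dimensional approximation. Appendices B and C only need $\nu>\frac12$.

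We will also use *weighted batches*
$$N=\sum_{i=1}^bw_i\,\phi^{(i)}\otimes\phi^{(i)}-I,\tag{9}$$
where the $\phi^{(i)}$ are independent copies of $\phi$. The weights $w_i\ge0$ are bounded, independent of the samples, and satisfy $\sum_i\mathbb Ew_i=1$. We prove Lemma 1 for every weighted batch with $w_1\ge c>0$. The arguments up to and including Lemma 5 use only that the $N_t$ are i.i.d., centered and satisfy Lemma 1, so they hold for these batches too.

### B.1 Proof of Lemma 1

For $r\ge2$, Minkowski's inequality and (A1) give $\|A\phi\|_r^2\le\sum_k\|\langle\phi,A^*e_k\rangle\|_r^2\le C\|A\|^2$. Since $\|A\phi\otimes B^*\phi\|=\|A\phi\|\|B^*\phi\|$, the first bound follows by Cauchy–Schwarz.

Let $e,e'$ be unit vectors. The product $\langle\phi,e\rangle\langle\phi,e'\rangle$ is a quadratic form in two orthonormal functionals of $\phi$, with eigenvalues $(\langle e,e'\rangle\pm1)/2$. One eigenvalue has modulus at least $\frac12$. On each line parallel to its axis, the form is within $\epsilon$ of a given value on a set of length at most $4\sqrt\epsilon$. Use (A2) inside a square of half-side $\epsilon^{-1/6}$ and Chebyshev's inequality outside it. This gives
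$$\sup_y\mathbb P\big(|\langle\phi,e\rangle\langle\phi,e'\rangle-y|\le\epsilon\big)\le C\epsilon^{1/3}.\tag{10}$$

Now normalize $\|A\|=\|B\|=1$ and put $X=Y+A\phi\otimes B^*\phi$. Let $\omega,\omega'$ be independent standard Gaussian sequences. By Paley–Zygmund,
$$\mathbb P(Q\ge\tfrac12\mathbb EQ)\ge\tfrac1{12}\quad\text{for every nonnegative Gaussian quadratic form }Q.\tag{11}$$
So both $\|A^*\omega\|^2$ and $\|B\omega'\|^2$ are at least $\frac12$ with probability at least $\frac1{144}$. For fixed $X$, we have $|\langle\omega,X\omega'\rangle|>17\|X\|$ with probability at most $\frac1{289}$. Hence
$$\tfrac1{300}\,\mathbb P(\|X\|\le\epsilon)\le\mathbb P\big(\|A^*\omega\|^2\ge\tfrac12,\ \|B\omega'\|^2\ge\tfrac12,\ |\langle\omega,X\omega'\rangle|\le17\epsilon\big).$$
Given $\omega,\omega'$, the variable $\langle\omega,X\omega'\rangle$ is a constant plus $\langle\phi,A^*\omega\rangle\langle\phi,B\omega'\rangle$. Thus (10) gives
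$$\sup_Y\mathbb P\big(\|Y+A\phi\otimes B^*\phi\|\le\epsilon\big)\le C\epsilon^{1/3}.\tag{12}$$
Conditioning on everything except $\phi^{(1)}$ gives the same bound for $Y+ANB$.

Let $\epsilon<\frac1{16}$. If $\|Y\|\le\epsilon^{-1/2}$, then $\epsilon\Delta\le2\sqrt\epsilon$, so $\mathbb P(\|Y+ANB\|\le\epsilon\Delta)\le C\epsilon^{1/6}$. If $\|Y\|>\epsilon^{-1/2}$, the same event forces $\|ANB\|\ge\frac12\epsilon^{-1/2}$, which has probability at most $C\epsilon$. Since $2\delta<\frac16$, the negative moment bound follows. Markov's inequality gives the last claim. ∎

### B.2 Propagators

The characteristic polynomial of $S_\lambda$ is $z^2-(1+\beta-\alpha\lambda)z+\beta$. For small $\lambda$ its roots are $1-\gamma(\lambda)$ and $\beta/(1-\gamma(\lambda))$, where
$$\gamma(\lambda)=\frac{\alpha\lambda}{1-\beta}+O(\lambda^2).$$
These roots are separated, so the spectral projections are bounded. For the remaining $\lambda\le\lambda_1$ the spectral radius is uniformly below one. Hence $\|S_\lambda^n\|\le Ce^{-c\lambda n}$, locally uniformly in $(\alpha,\beta)$. Summing over modes with (3) gives the upper bounds in (5). For large $n$ and $\lambda\le1/n$,
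$$(1,0)S_\lambda^{n-1}(1,1)^T=\frac{(1-\gamma(\lambda))^{n-1}}{1-\beta}+o(1)\ge c,$$
which gives the lower bound.

Iterate (4) and group the terms by their first noise factor. Also group the terms of (6) by their last noise factor. This gives
$$u_t=f_t+\sum_{0\le s<t}G_{s,t}N_sf_s,\qquad G_{0,t}=K_t+\sum_{0<s<t}K_{t-s}N_sG_{0,s}.\tag{13}$$
The first sum is a martingale as $s$ decreases, and the second as $s$ increases.

The columns of $G_{0,t}$ solve (2). With $G_{0,0}=0$ and $G_{0,1}=-\alpha H$, this reads
$$G_{0,t+1}=(1+\beta-\alpha H)G_{0,t}-\beta G_{0,t-1}-\alpha HN_tG_{0,t}.$$
Therefore
$$\mathbb E[W_{t+1}^r\mid\mathcal F_t]\le C_r(W_t^r+W_{t-1}^r)\qquad(t\ge1).\tag{14}$$
By (6) and Lemma 1, each $G_{0,n}$ is continuous in every $L^r$ as a function of $K_1,\dots,K_n$. In particular it is continuous in $(\alpha,\beta)$, and under truncation to $d\to\infty$ modes.

### B.3 Slow modes

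For small $\mu>0$ let $\Gamma=\operatorname{diag}(\gamma(\lambda_k)\mathbf 1_{\lambda_k\le\mu})$, and define
$$y_{t,k}=\Big(u_{t,k}+\frac\beta{1-\beta-\gamma(\lambda_k)}v_{t,k}\Big)\mathbf 1_{\lambda_k\le\mu}.$$
This is the pairing of $(u_{t,k},v_{t,k})$ with the leading left eigenvector of $S_{\lambda_k}$. By (2) and (3),
$$y_{t+1}=(I-\Gamma)y_t-\Gamma N_tu_t,\qquad\|\Gamma\|_{\rm op}\le C\mu,\qquad\|\Gamma\|\asymp\mu^{a/2}.\tag{15}$$

**Lemma 2.** *For all small $\mu$, with constants independent of $\mu$,*
$$\mathbb E\big[\|y_{t+1}\|^{-\delta}\mid\mathcal F_t\big]\le(1+C\mu)\|y_t\|^{-\delta},\qquad\mathbb E\big[\|u_{t+1}\|^{-\delta}\mid\mathcal F_t\big]\le C\|y_t\|^{-\delta}.$$

*Proof.* Apply Lemma 1 to $u_{t+1}=[(I-\alpha H)u_t+\beta v_t]-\alpha HN_tu_t$. Here $\Delta\ge c(\|u_t\|+|\beta|\|v_t\|)\ge c\|y_t\|$, which proves the second bound.

For the first, it suffices to show that $\mathbb E\|y+\eta\|^{-\delta}\le1$ when $\|y\|=1$ and $\eta=-\Gamma N_0u$ with $u$ deterministic. Put $s=\|\Gamma\|\|u\|$. Lemma 1 gives the claim if $s$ exceeds a constant $s_0$, so let $s\le s_0$.

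The variable $h=\langle y,\eta\rangle$ is centered, and $\|h\|_4\le C\epsilon s$, where $\epsilon=\|\Gamma\|_{\rm op}/\|\Gamma\|$. Note that $\epsilon\to0$ as $\mu\to0$. On the event $|h|\le\frac14$,
$$\|y+\eta\|^{-\delta}=(1+2h+\|\eta\|^2)^{-\delta/2}\le1-\delta h+Ch^2-c\min(\|\eta\|^2,1).$$
For $C$ large and $c\le\frac12$, the right side is nonnegative everywhere. By Cauchy–Schwarz and Lemma 1, the event $|h|>\frac14$ contributes at most $C\,\mathbb P(|h|>\frac14)^{1/2}\le C\epsilon^2s^2$ to the expectation. Lemma 1 also gives $\mathbb E\min(\|\eta\|^2,1)\ge cs^2$. Thus
$$\mathbb E\|y+\eta\|^{-\delta}\le1+(C\epsilon^2-c)s^2\le1$$
for small $\mu$. ∎

Lemma 1, (3) and (15) give $\mathbb E\|y_1\|^{-\delta}\le C(\mu^{\zeta/2}+\mu^{a/2})^{-\delta}$. For large $t$, take $\mu=1/t$ and iterate Lemma 2. For bounded $t$, iterate Lemma 1. We obtain, for all $\alpha,\beta,b$,
$$\mathbb E\|u_t\|^{-\delta}\le Ct^{\delta\xi/2}\qquad(t\ge1).\tag{16}$$

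### B.4 Proof of Proposition 1

Condition in (7) on all batches except the $j$-th and apply Lemma 1. This gives
$$m_p(n+n')\ge\tfrac12c_1^p\,m_p(n)\,m_p(n').$$
By Fekete's lemma, $\frac1n\log m_p(n)$ converges to $\hat g=\sup_n\frac1n\log(\frac12c_1^pm_p(n))$, which is finite by (14). For any nonzero $u_0\in\ell^2$, (7) and (13) give
$$c\,m_p(t)\le\mathbb E\|u_t\|^p\le C(t+1)^p\Big(1+\sum_{n\le t}m_p(n)\Big).\tag{17}$$
By (16) and Jensen's inequality, $\mathbb E\|u_t\|^p\ge ct^{-p\xi/2}$. Hence $g(p)=\max(\hat g,0)$, and the equivalences follow from the formula for $\hat g$. ∎

Since $c_1$ does not depend on $(\alpha,\beta)$, the condition $g(p)>0$ is open in these parameters. So $p_*$ is upper semicontinuous.

## C Almost sure divergence

### C.1 Spikes

**Lemma 3.**

1. *If $g(p)>0$, there is $q\in(0,p)$ such that for every $M\ge2$ there is $1\le n\le C\log M$ with*
$$\mathbb P\big(\|u_{t+n}\|\ge M\|u_t\|\ \big|\ \mathcal F_t\big)\ge cM^{-q}\quad\text{for all }t.$$
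2. *If $g(p)=0$, then $\mathbb P(\sup_nW_n>M)\le2(c_1M)^{-p}$ for all $M>0$.*

*Proof.* 1. Suppose that $\mathbb P(W_n>M)\le2(c_1M)^{-p}$ for all $n,M$. Then $m_q$ is bounded for each $q<p$, so $m_q(n)\le2c_1^{-q}$ by Proposition 1. Letting $q\uparrow p$ gives $g(p)=0$, a contradiction.

Hence there are $n_0$, $M_0$ and $q\in(0,p)$ with
$$\tfrac12\,\mathbb P(c_1W_{n_0}>M_0)>M_0^{-q}.\tag{18}$$
Necessarily $M_0>1$. By (7) and Lemma 1, $\mathbb P(\|u_{t+n_0}\|\ge M_0\|u_t\|\mid\mathcal F_t)\ge M_0^{-q}$. Concatenate $\lceil\log M/\log M_0\rceil$ such events.

2. Fix $n$ and put $\pi=\mathbb P(\max_{i\le n}W_i>M)$. For a time $t\ge1$, let $i\le n$ be the first index with $\|G_{t,t+i}\|>M$. It exists with probability $\pi$, it is independent of $N_0,\dots,N_t$, and $t+i$ is a stopping time. Condition on all batches except the $t$-th. Then (7) and Lemma 1 give $W_{t+i}\ge c_1MW_t$ with probability at least $\frac12$. Repeating this $k$ times from $t=1$ yields
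$$\sum_{t\le1+kn}m_p(t)\ge W_1^p\big(\tfrac\pi2(c_1M)^p\big)^k.$$
The left side is $O(k)$, so $\pi\le2(c_1M)^{-p}$. Let $n\to\infty$. ∎

### C.2 Proof of Theorem 1

Suppose that $g(p)>0$ for some $p\le2/a$. Take $q$ from Lemma 3, so that $aq/2<1$. Fix a small $\mu$, put $M=C_0\mu^{-a/2}$, and let $n\le C\log(1/\mu)$ be the corresponding duration. Starting at time $t$, consider three successive events.

1. $\|u_{t+1}\|\ge c\|y_t\|$. This has conditional probability at least $\frac12$ by Lemma 2.
2. $\|u_{t+n+1}\|\ge M\|u_{t+1}\|$. This has conditional probability at least $cM^{-q}$ by Lemma 3.
3. $\|y_{t+n+2}\|\ge c\mu^{a/2}\|u_{t+n+1}\|$. This has conditional probability at least $\frac12$ by (15) and Lemma 1.

Choose $C_0$, independently of $\mu$, so that together they imply $\|y_{t+n+2}\|\ge4^{1/\delta}\|y_t\|$. The ratio $X=(\|y_t\|/\|y_{t+n+2}\|)^\delta$ then satisfies
$$\mathbb P(X\le\tfrac14\mid\mathcal F_t)\ge c\mu^{aq/2},\qquad\mathbb E[X\mid\mathcal F_t]\le(1+C\mu)^{n+2}\le1+C\mu\log\tfrac1\mu,$$
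where the second bound is Lemma 2. Since $\sqrt X=\frac12(1+X)-\frac12(1-\sqrt X)^2$,
$$\mathbb E[\sqrt X\mid\mathcal F_t]\le1+C\mu\log\tfrac1\mu-c\mu^{aq/2}.$$
Because $aq/2<1$, the right side is below one for small $\mu$. Fix such a $\mu$. Iterate over blocks of length $n+2$ from $t=1$, and use Lemma 2 within the last block. This gives $\mathbb E\|u_t\|^{-\delta/2}\le Ce^{-ct}$.

Markov's inequality and Borel–Cantelli now give almost sure exponential divergence. By Jensen's inequality all positive moments grow exponentially, so $p_*=0$.

If $g(p_c)=0$, then $p_*\ge p_c$. Both $\mathbb E\|u_t\|^{p_c}$ and, by (16), $\mathbb E\|u_t\|^{-\delta}$ are subexponential. Borel–Cantelli gives $\frac1t\log L_t\to0$.

Finally let $\frac12<\nu\le1$, so that $a\le1$. Orthogonality in (13) and Lemma 1 give
$$m_2(t)\ge\|K_t\|^2+c\sum_{0<s<t}\|K_{t-s}\|^2m_2(s).$$
Since $\sum_n\|K_n\|^2=\infty$, the generating function of $m_2$ diverges at some $z<1$. Thus $g(2)>0$, and the argument above applies with $p=2\le2/a$. ∎

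## D The stable regime

We use two inequalities for martingale differences $d_j$ (Burkholder, 1973). For $p>1$ and $r=\min(p,2)$,
$$\Big\|\sum_jd_j\Big\|_p^r\le C_p\sum_j\|d_j\|_p^r.\tag{19}$$
For $p\le2$,
$$\mathbb E\Big\|\sum_jd_j\Big\|^p\le C_p\,\mathbb E\Big(\sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\Big)^{p/2}.\tag{20}$$
The Hilbert-valued versions follow from the scalar ones by pairing with an independent standard Gaussian vector.

### D.1 A finite-horizon criterion

Fix $p>p_c$ and $r=\min(p,2)$, and put
$$\mathcal S_T=\Big\|1+\sum_{0<i<T}W_i^2\Big\|_{p/2}\ \text{ if }p\le2,\qquad\mathcal S_T=1+\sum_{0<i<T}\|W_i\|_p^2\ \text{ if }p>2.$$

**Lemma 4.** *There is $\epsilon_0>0$, locally uniform in $(\alpha,\beta)$, such that if $T^{2/r-a}\mathcal S_T<\epsilon_0$ for one $T$, then*
$$\|W_n\|_p\le Cn^{-a/2}\quad\text{for all }n.\tag{21}$$
*In that case SGD is stable.*

Since $2/r<a$, the hypothesis holds whenever $\mathcal S_T$ is bounded, and in particular whenever $\sum_n\|W_n\|_p^r<\infty$.

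*Proof.* For $0\le\ell<j$ put $F_j^\ell=K_j+\sum_{i=1}^\ell K_{j-i}N_iG_{0,i}$. Group the terms of (6) by their first noise factor after time $\ell$:
$$G_{0,t}=F_t^\ell+\sum_{\ell<j<t}G_{j,t}N_jF_j^\ell\qquad(t>\ell).$$
The three factors of each summand are independent, and the sum is a martingale as $j$ decreases. Put $x_t=\|W_t\|_p^r$. By (19) and Lemma 1,
$$x_t\le\varphi_t+\sum_{\ell<j<t}\varphi_jx_{t-j},\qquad\varphi_j=C\|F_j^\ell\|_p^r.\tag{22}$$

We choose $\ell$ by averaging. Put $\overline W_0=1$ and $\overline W_i=W_i$ for $i\ge1$. By (5), together with (20) for $p\le2$ and (19) for $p>2$,
$$\|F_{\ell+n}^\ell\|_p^r\le\begin{cases}C\,\mathbb E\big(\sum_{i=0}^\ell(\ell+n-i)^{-a}\,\overline W_i^2\big)^{p/2},&p\le2,\\[2pt]C\sum_{i=0}^\ell(\ell+n-i)^{-a}\|\overline W_i\|_p^2,&p>2.\end{cases}$$
Average over $0\le\ell<T$, using concavity in the first case:
$$\frac1T\sum_{\ell<T}\|F_{\ell+n}^\ell\|_p^r\le C(\mathcal S_T\kappa_n)^{r/2},\qquad\kappa_n=\frac1T\sum_{k=0}^{T-1}(n+k)^{-a}\le C\min\Big(\frac{n^{1-a}}T,\,n^{-a}\Big).$$
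Since $(a-1)r/2<1<ar/2$, we have $\sum_n\kappa_n^{r/2}\le CT^{1-ar/2}$. So for some $\ell<T$ and small enough $\epsilon_0$,
$$\sum_j\varphi_j\le C(T^{2/r-a}\mathcal S_T)^{r/2}\le\tfrac18.$$

For this $\ell$ we also have $\varphi_j\le C'j^{-s}$, where $s=ar/2\in(1,2)$ and $C'$ depends on $T$. Summing (22) over $t$ shows that $\Sigma=\sum_tx_t$ is finite. Splitting the sum in (22) at $j=t/2$ gives
$$t^sx_t\le C'+\tfrac12\max_{i<t}i^sx_i+4C'\Sigma.$$
Hence $t^sx_t$ is bounded, which is (21). It implies $\sum_nm_r(n)<\infty$. ∎

### D.2 Proof of Theorem 3

**Propagators.** We show that (21) holds for all $p<p_*$. By stability and Lemma 4 it holds for some $p_0\in(p_c,2]$, and hence for all smaller $p$. Let $p_0<q<p_*$, so that $\|W_n\|_q$ is bounded. Choose $\vartheta\in(0,1)$ with $(1-\vartheta)p_0>p_c$, and define
$$\frac1{p_{k+1}}=\frac{1-\vartheta}{p_k}+\frac\vartheta q.$$
If (21) holds at $p_k$, Hölder's inequality gives $\|W_n\|_{p_{k+1}}\le Cn^{-(1-\vartheta)a/2}$. Raised to the power $\min(p_{k+1},2)\ge p_0$, this is summable. So Lemma 4 gives (21) at $p_{k+1}$. The claim follows because $p_k\to q$.

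**Part 1.** Let $p_c<p<p_*$. By (13), (19), (21) and (5),
$$\|u_t\|_p^r\le Ct^{-\xi r/2}+C\sum_{0\le s<t}(t-s)^{-ar/2}(1+s)^{-\xi r/2}\le Ct^{-\xi r/2}.$$
The last step splits the sum at $t/2$ and uses $ar/2>1$ and $\xi\le a$. The bound extends to smaller $p$. The lower bound on the moments follows from (16). Markov's inequality, applied to these two bounds, gives the statement in probability.

**Part 2.** For $p<p_*$, part 1 gives $\mathbb P(\|u_t\|>t^{1/p-\xi/2+\epsilon})\le Ct^{-1-p\epsilon}$. Borel–Cantelli gives the upper bound.

For the lower bound, suppose that $p_*<\infty$. Fix $p>p_*$ and take $q<p$ from Lemma 3. For $T=2^k$ put $M=T^{1/p}$, let $n\le C\log T$ be the corresponding duration, and set $t_j=T+jn$ for $0\le j<J=\lfloor T/n\rfloor$.

Call $j$ *good* if $\|u_{t_j}\|\ge T^{-\xi/2-\epsilon}$, and *successful* if $\|u_{t_{j+1}}\|\ge M\|u_{t_j}\|$. By (16) and Markov's inequality, fewer than $J/2$ indices are good with probability at most $CT^{-\delta\epsilon}$. Goodness of $j$ is $\mathcal F_{t_j}$-measurable. So the probability that at least $J/2$ indices are good and none of them is successful is at most $(1-cT^{-q/p})^{J/2}$.

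Both bounds are summable in $k$. Almost surely, for all large $k$,
$$\max_{T\le t\le2T}\|u_t\|\ge T^{1/p-\xi/2-\epsilon}.$$
Let $p\downarrow p_*$ and $\epsilon\downarrow0$. If $p_*=\infty$, it is enough to apply (16) and Borel–Cantelli at the times $2^k$.

**Part 3.** Let $p_c<p<p_*$. By (21), $\mathcal S_T$ is bounded, so the strict inequality in Lemma 4 holds for some $T$. By continuity it holds at nearby $(\alpha,\beta)$. These parameters are therefore stable and have $p_*\ge p$. This proves that the stable set is open and that $p_*$ is lower semicontinuous on it. Upper semicontinuity was shown in Appendix B.4. ∎

**Label noise.** Label errors $\varepsilon_i$ add $\eta_t=-\frac1b\sum_i\varepsilon_i\phi^{(i)}$ to $N_tu_t$. The stationary solution is the martingale series $\sum_{n\ge1}G_{t-n,t}\eta_{t-n}$. By (A1) and Hölder's inequality, its $n$-th term has $L^p$ norm of order $\|W_n\|_p$. By (19) and (21), the series converges in $L^p$ for $p<p_*$. For $p>p_*$ its increments are unbounded in $L^p$, so its sum is not in $L^p$.

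## E Sharpness of the transition

### E.1 Beyond the mean-square threshold

**Lemma 5.** *If $g(2)>0$ and $g(q)=0$ for some $q>p_c$, then SGD is stable.*

*Proof.* Necessarily $q<2$. Put $W^*=\sup_tW_t$. We show that $\sum_tW_t^2$ obeys the same tail bound as $(W^*)^2$.

Since $m_2$ is unbounded, (7) and Lemma 1 provide an $n$ such that $\mathbb E[W_{t+n}^2\mid\mathcal F_t]\ge2W_t^2$ for all $t\ge1$. Fix $M\ge W_1$ and $T\ge2$, and put
$$\tau=\min\{t:W_t>M\}\wedge T,\qquad X=\mathbb E\sum_{1\le t<\tau}W_t^2.$$
By the choice of $n$ and by (14),
$$2X\le\mathbb E\sum_{1\le t<\tau}W_{t+n}^2\le X+\mathbb E\sum_{j=0}^{n-1}W_{\tau+j}^2\le X+C\,\mathbb E(W_\tau^2+W_{\tau-1}^2).$$
Again by (14), $\mathbb EW_\tau^4\le\mathbb E\sum_{1\le t<\tau}W_{t+1}^4\le CM^2X$. For $\Theta\ge1$ we have
$$W_\tau^2\le\min(W^*,\Theta M)^2+\frac{W_\tau^4}{(\Theta M)^2},\qquad W_{\tau-1}\le\min(W^*,M).$$
Therefore $X\le C\,\mathbb E\min(W^*,\Theta M)^2+C\Theta^{-2}X$. Fix $\Theta$ large enough to absorb the last term. Lemma 3(2) then gives $X\le CM^{2-q}$, uniformly in $T$. Letting $T\to\infty$ and using Markov's inequality,
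$$\mathbb P\Big(\sum_tW_t^2>M^2\Big)\le\mathbb P(W^*>M)+CM^{-q}\le CM^{-q}.$$
Thus $\mathcal S_T$ is bounded for $p_c<p<q$, and Lemma 4 applies. ∎

### E.2 Strictly weaker noise

For $1<p\le2$, Ball, Carlen & Lieb (1994) prove that
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2$$
in $L^p$. Gaussian pairing extends this to Hilbert-valued variables. If $\mathbb E[\eta\mid X]=0$, then $\|X\|_p\le\|X+\eta\|_p$. Taking $x=X+\eta/2$ and $y=\eta/2$ therefore gives
$$\|X+\eta\|_p^2\ge\|X+\tfrac12\eta\|_p^2+\tfrac{p-1}4\|\eta\|_p^2.\tag{23}$$

**Lemma 6.** *Let $N$ be the mini-batch noise and $N'$ a weighted batch (9) on the same samples. Suppose that $\mathbb E[N'\mid\mathcal A]=N$ for some $\sigma$-field $\mathcal A$, and that*
$$\|A(N'-N)B\|_1\ge c\|A\|\|B\|\quad\text{for all }A,B.\tag{24}$$
*If $m_{p_c}$ is bounded for the dynamics driven by $N'$, then the dynamics with the same $\alpha,\beta$ driven by $N$ is stable.*

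*Proof.* The midpoint $N''=(N+N')/2$ satisfies Lemma 1. We mark the quantities belonging to $N'$ and $N''$ by primes, and write $p=p_c$.

*Step 1: one batch.* We claim that for some $q\in(p,2)$,
$$\|Y+AN''B\|_q\le\|Y+AN'B\|_p\quad\text{for all }Y,A,B.\tag{25}$$
Normalize $\|A\|\|B\|=1$, and put $R=\|Y+AN''B\|$ and $\Delta=\|Y\|+1$. For $1\le s\le2$, Lemma 1 gives $\mathbb ER^s\asymp\Delta^s$ and
$$\operatorname{Var}R^s\le\mathbb E(R^s-\|Y\|^s)^2\le C\Delta^{2s-2}.$$
Using $\log x\le x-1$,
$$\frac d{ds}\|R\|_s^2=\frac{2\|R\|_s^2}{s^2}\,\mathbb E\Big[\frac{R^s}{\mathbb ER^s}\log\frac{R^s}{\mathbb ER^s}\Big]\le2\|R\|_s^2\,\frac{\operatorname{Var}R^s}{(\mathbb ER^s)^2}\le C.$$
So $\|R\|_q^2\le\|R\|_p^2+C(q-p)$. By (23) and (24), $\|R\|_p^2\le\|Y+AN'B\|_p^2-c$. This proves (25) for $q$ close to $p$.

*Step 2: all batches.* We tensorize as in Bonami (1970). Form $G_{0,n}$ using $N''$ at times up to $k$ and $N'$ at later times. Take its $L^q$ norm in the former variables and then its $L^p$ norm in the latter, and call the result $J_k$. By (7), inequality (25) applies at time $k$. Minkowski's integral inequality then gives $J_k\le J_{k-1}$. Hence $\|W_n''\|_q\le\|W_n'\|_p$, and $g''(q)=0$.

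*Step 3: stability.* If $g''(2)>0$, the $N''$ dynamics is stable by Lemma 5. Since $G_{0,n}$ is a conditional expectation of $G_{0,n}''$, the $N$ dynamics is stable as well.

If $g''(2)=0$, write $N''=N+Q$ and expand:
$$G_{0,t}''=\sum_{k\ge0}\ \sum_{0<t_1<\dots<t_k<t}G_{t_k,t}Q_{t_k}\cdots Q_{t_1}G_{0,t_1}.$$
The terms are orthogonal because $\mathbb E[Q\mid\mathcal A]=0$, and the factors within a term are independent. Let $\widetilde m(z)=\sum_nm_2(n)z^n$. By (24),
$$\widetilde m''(z)\ge\sum_{k\ge0}c^k\,\widetilde m(z)^{k+1}.$$
The left side is finite for every $0<z<1$. Hence $\widetilde m(1)\le1/c$, and SGD is stable. ∎

### E.3 Proof of Theorem 2

**Part 1.** Openness was proved in Appendices B.4 and D.2. Stability implies $p_*>p_c$ by definition, and the converse is Lemma 5.

**Part 2.** By (13) and (A1),
$$m_2(t)\le\|K_t\|^2+\frac Cb\sum_{0<s<t}\|K_{t-s}\|^2m_2(s),$$
where $C$ depends only on the features. So SGD is stable if $C\sum_n\|K_n\|^2<b$, and in particular for large $b$.

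It remains to show that if batch size $b$ is not unstable, then $b+1$ is stable. Let $N$ use $b+1$ samples, let $N'$ use the first $b$ of them, and let $\mathcal A$ be generated by the unordered batch. Condition (24) follows from (12) applied to the last sample. Lemma 6 gives the claim. Take $b_c$ to be the least batch size that is not unstable.

**Part 3.** Suppose that $\alpha'$ is not unstable, and let $\alpha=\theta\alpha'$ with $0<\theta<1$. Let $\iota$ be an independent Bernoulli variable with mean $\theta$, and put
$$N'=\frac\iota\theta(N+I)-I.$$
Its conditional expectation given the batch is $N$. Condition (24) follows from Lemma 1 with $Y=AB$.

Since $\beta=0$, a step with learning rate $\alpha$ and noise $N'$ is either idle or an ordinary step with learning rate $\alpha'$. Hence $m_{p_c}'(n)$ is $\theta^{p_c}$ times a binomial average of the moments at $\alpha'$, and is bounded. By Lemma 6, $\alpha$ is stable.

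Let $\alpha_c$ be the supremum of the learning rates that are not unstable. It is positive by the estimate in part 2, because $\sum_n\|K_n\|^2=\sum_k\frac{\alpha\lambda_k}{2-\alpha\lambda_k}\to0$ as $\alpha\to0$.

To see that $\alpha_c<2/\lambda_1$, evaluate (6) at $\alpha=2/\lambda_1$. There $x_t=(-1)^t\langle e_1,G_{0,t}e_1\rangle$ is a martingale with $x_1=2$. By Lemma 1 its next increment has conditional $L^{p_c}$ norm at least $c|x_t|$. So (23) gives $\mathbb E|x_{t+1}|^{p_c}\ge(1+c)\,\mathbb E|x_t|^{p_c}$. Thus $m_{p_c}(n)>2c_1^{-p_c}$ for some $n$, and by continuity the same holds at slightly smaller $\alpha$.

By openness, $\alpha_c$ is neither stable nor unstable. If $g(2)>0$ there, part 1 gives $p_*(\alpha_c)=p_c$. The limit follows from upper semicontinuity and from $p_*>p_c$ below $\alpha_c$. ∎

### E.4 Proof of Proposition 2

Truncation replaces $\lambda_k$ and $u_{0,k}$ by zero for $k>d$. Lemma 1 and the upper bounds in (5) hold uniformly in $d$.

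In the unstable case, the strict inequality (18) persists for large $d$. The proof of Theorem 1 uses the tail of the spectrum only through (15), at a single value of $\mu$. For large $d$, truncation reduces $\|\Gamma\|$ by at most a factor of two. Choose $\mu$ allowing for this factor, and then choose $d$.

In the stable case we may assume $p>p_c$. The hypothesis of Lemma 4 persists for large $d$ with the same $T$. So (21) and the upper bound in Theorem 3(1) hold with uniform constants. ∎

## F Gaussian features

### F.1 Second moments

For Gaussian features, $\mathbb E\langle w,N_0u\rangle^2=(\|w\|^2\|u\|^2+\langle w,u\rangle^2)/b$. Put $\sigma_k(z)=\sum_n(K_n)_{kk}^2z^n$. The variance formula for a second-order autoregression shows that $\sigma_k(1)$ is the number $\sigma_k$ in (8).

Let $\widetilde m_k(z)$ be the contribution of the $k$-th row of $G_{0,n}$ to $\widetilde m(z)=\sum_nm_2(n)z^n$. By (13), $\widetilde m_k=\sigma_k(z)\,(1+(\widetilde m+\widetilde m_k)/b)$. Hence, as power series with nonnegative coefficients,
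$$\widetilde m(z)=\frac{b\,z\widetilde U(z)}{1-z\widetilde U(z)},\qquad z\widetilde U(z)=\sum_k\frac{\sigma_k(z)}{b-\sigma_k(z)}.$$
So $g(2)>0$ if and only if $\widetilde U(1)>1$, and $\sum_nm_2(n)<\infty$ if and only if $\widetilde U(1)<1$. In the stable regime (21) holds for all $p<p_*$. Therefore
$$\widetilde U(1)=1\ \text{ and SGD is stable}\quad\Longrightarrow\quad p_*=2.\tag{26}$$

### F.2 Proof of Theorem 4(1)

Let $\widetilde U(1)=1$. Take a standard Gaussian sequence $\omega$ independent of the batches, adjoin it to the filtration, and consider the trajectory $u_t=G_{0,t}\omega$. Put
$$Z_t=\sum_k\frac b{b-\sigma_k}\sum_{n\ge0}\big(\mathbb E[u_{t+n,k}\mid\mathcal F_t]\big)^2\ \ge\ \|u_t\|^2.$$
By (4), $Z_{t+1}=\|Y_t+AN_tu_t\|^2$, where $Y_t$ is $\mathcal F_t$-measurable and
$$\|Y_t\|^2=Z_t-\sum_k\frac b{b-\sigma_k}u_{t,k}^2,\qquad A^*A=\operatorname{diag}\Big(\frac{b\sigma_k}{b-\sigma_k}\Big).$$
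The covariance formula gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]-Z_t=(\widetilde U(1)-1)\|u_t\|^2=0$. So $Z_t$ is a nonnegative martingale, with $\mathbb EZ_1=b$.

We bound its increments from below. Given $\mathcal F_t$, the variable $Z_{t+1}$ is a Gaussian polynomial of degree four. Let $e$ be the unit bisector of the acute or right angle between $u_t$ and $\pm e_1$. Then $\langle e,u_t\rangle^2\ge\frac12\|u_t\|^2$ and $\|Ae\|^2\ge\frac12\sigma_1$. Gaussian integration by parts against the fourth Hermite polynomial gives
$$\mathbb E\big[\mathrm{He}_4(\langle\phi^{(1)},e\rangle)\,Z_{t+1}\mid\mathcal F_t\big]=24\,b^{-2}\langle e,u_t\rangle^2\|Ae\|^2.$$
So the conditional variance of $Z_{t+1}$ is at least $c\|u_t\|^4$. The $L^2$ and $L^4$ norms are equivalent on Gaussian polynomials of bounded degree (Janson, 1997). By Paley–Zygmund,
$$\mathbb P\big(|Z_{t+1}-Z_t|\ge c\|u_t\|^2\mid\mathcal F_t\big)\ge c.$$

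For $M>0$, the process $1-e^{-Z_t/M}$ is a nonnegative supermartingale with initial mean at most $b/M$. Since $e^{-x}-1+x\ge c\min(x^2,1)$, its drift on $\{Z_t\le M\}$ is at most $-c\|u_t\|^4/M^2$. Hence
$$\mathbb E\sum_t\|u_t\|^4\,\mathbf 1_{Z_t\le M}\le CM.$$
Also $\mathbb P(\sup_tZ_t>M)\le b/M$. It follows that $R=(\sum_t\|u_t\|^4)^{1/2}$ satisfies $\mathbb P(R>M)\le C/M$.

By Cauchy–Schwarz, $\sum_{t<T}\|u_t\|^2\le T^{1/2}R$. Given the batches, the left side is a quadratic form in $\omega$ with mean $\sum_{t<T}W_t^2$. By (11), $\mathcal S_T\le C_pT^{1/2}$ for every $p\in(p_c,2)$.

If $\nu>2$, then $a>\frac32$, and we can choose $p<2$ with $2/p-a+\frac12<0$. Lemma 4 gives stability. Then (26) gives $p_*=2$, and openness gives $\alpha_c>\alpha_{\rm ms}$. ∎

### F.3 Proof of Theorem 4(2)

Take $\alpha=\alpha_{\rm ms}$. We show that $g(4)=0$. SGD is then not unstable, and by (26) it is not stable. So $\alpha_{\rm ms}=\alpha_c$ by Theorem 2. All constants in this subsection are absolute.

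**The renewal sequence.** Put
$$x_k=\alpha\lambda_k,\qquad\rho_k=(1-x_k)^2+\frac{x_k^2}b,\qquad\pi_k=\frac{x_k^2}{b(1-\rho_k)}=\frac{\sigma_k}{b-\sigma_k}.$$
Since $\sum_k\pi_k=1$ and $\pi_k\ge x_k/(2b)$, we have $\alpha\operatorname{Tr}H\le2b$. Since $d_{\rm eff}\le\operatorname{Tr}H/\lambda_1$, it follows that $x_1\le2b/d_{\rm eff}\le\frac12$ if $c_*\le\frac14$. Then $x_k\le1-\rho_k\le2x_k$. This gives $\alpha\operatorname{Tr}H\ge b$, and so $\pi_k\ge\lambda_k/(2\operatorname{Tr}H)$.

We have $\mathbb E[u_{t+1,k}^2\mid\mathcal F_t]=\rho_ku_{t,k}^2+x_k^2\|u_t\|^2/b$. By induction,
$$\mathbb E\big[\|u_{t+n}\|^2\mid\mathcal F_t\big]=\sum_kq_{n,k}u_{t,k}^2,\qquad q_{n,k}=\sum_{j=0}^n\rho_k^{n-j}h_j,$$
where $h_0=1$ and $h_{n+1}=\frac1b\sum_kx_k^2q_{n,k}$. Thus $h$ is the renewal sequence of the distribution with tail $\overline F(n)=\sum_k\pi_k\rho_k^n$. In particular,
$$\sum_{j=0}^nh_j\overline F(n-j)=1.\tag{27}$$

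With $w=(x_k/\sqrt b)_k$ we also have $h_{n+1}=\langle w,(\operatorname{diag}(\rho_k)+w\otimes w)^nw\rangle$, and the operator here is positive. So $(h_n)_{n\ge1}$ is log-convex. Being bounded, it is nonincreasing.

Define $\epsilon_0=2x_1$ and $\epsilon_n=\min(2x_1,1/(n\overline F(n)))$. By (27) and $h_1\le2x_1$, we have $\frac1n\sum_{j=1}^nh_j\le\epsilon_n$ for $n\ge1$. Consequently, for all $n\ge0$,
$$h_{n+1}\le\epsilon_n,\qquad x_kq_{n,k}\le x_ke^{-nx_k}+(1-\rho_k)\sum_{j=1}^n\rho_k^{n-j}h_j\le2\epsilon_n.\tag{28}$$
The last step uses Chebyshev's sum inequality, since the weights increase with $j$ and the $h_j$ decrease.

For $n\ge1/x_1$, the modes with $x_k\le1/n$ have $\rho_k^n\ge\frac1{16}$. So $\overline F(n)\ge c\,\mathcal T(\frac1{\alpha n})/\operatorname{Tr}H$. Since $\mathcal T$ is nondecreasing, comparison with an integral gives
$$\sum_n\epsilon_n^2\le Cx_1+C\alpha(\operatorname{Tr}H)^2\int_0^{\lambda_1}\frac{d\lambda}{\mathcal T(\lambda)^2}\le\frac{Cb}{d_{\rm eff}}.\tag{29}$$

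**Fourth moments.** Write $\|u_t\|^2-\mathbb E\|u_t\|^2=\sum_{s<t}D_s$, where $D_s$ is the martingale increment due to batch $s$. Put $n=t-s-1$ and $Q=\operatorname{diag}(q_{n,k})$. Then $D_s$ is the conditionally centered version of
$$-2\langle\alpha HQ(I-\alpha H)u_s,\,N_su_s\rangle+\|Q^{1/2}\alpha HN_su_s\|^2.$$
By (28), the first term has conditional second moment at most $C\epsilon_n^2\|u_s\|^4$. For the second, (19) applied within a batch gives $\mathbb E\|AN_0u\|^4\le Cb^{-2}\|A\|^4\|u\|^4$. Here $\|Q^{1/2}\alpha H\|^2=bh_{n+1}$, so the same bound holds. Therefore
$$\mathbb E\|u_t\|^4\le(\mathbb E\|u_t\|^2)^2+C\sum_{s<t}\epsilon_{t-s-1}^2\,\mathbb E\|u_s\|^4.$$

Take $u_0=e_1$. Then $\mathbb E\|u_t\|^2=q_{t,1}\le2\epsilon_t/x_1$ is square-summable. By (29), the convolution kernel has mass at most $\frac12$ if $c_*$ is small. Summing over $t$ gives $\sum_t\mathbb E\|u_t\|^4<\infty$. By (17), $m_4$ is bounded. ∎

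### F.4 Proof of Theorem 4(3)

Constants in this subsection do not depend on $b$. Write $\alpha\lambda_1=2-\kappa/b$ with $\kappa>0$ fixed. In (8), the terms with $k\ge2$ sum to $O(1/b)$. The first term tends to $2/(\kappa-2)$ if $\kappa>2$, and to infinity otherwise. This gives the formula for $\alpha_{\rm ms}$.

Take $u_0=e_1$, and let $u_t^\perp$ be the part of $u_t$ orthogonal to $e_1$. Then
$$u_{t+1,1}=\chi_tu_{t,1}-\alpha\lambda_1\langle e_1,N_tu_t^\perp\rangle,\qquad\chi_t=1-\frac{\alpha\lambda_1}b\sum_i(\phi_1^{(i)})^2.\tag{30}$$
The last term of the recursion is centered given $\mathcal F_t$ and $\chi_t$. The variable $-\chi_t-1$ has mean $-\kappa/b$, second moment $(8+o(1))/b$, and third absolute moment $O(b^{-3/2})$. Taylor expansion gives, for $1<p\le2$,
$$\mathbb E|\chi_t|^p=1+\frac pb\big(4(p-1)-\kappa+o(1)\big).$$

Suppose that $\kappa<4(p_c-1)$. Jensen's inequality in (30) gives $\mathbb E|u_{t,1}|^{p_c}\ge(\mathbb E|\chi_0|^{p_c})^t$, which grows exponentially for large $b$. By (17), SGD is unstable.

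Suppose that $\kappa>4(p_c-1)$, and choose $p\in(p_c,2)$ with $4(p-1)<\kappa$. Apply the inequality
$$|x+y|^p\le|x|^p+p\operatorname{sgn}(x)|x|^{p-1}y+2|y|^p$$
to (30). For large $b$ it gives
$$\mathbb E|u_{t+1,1}|^p\le(1-c/b)\,\mathbb E|u_{t,1}|^p+Cb^{-p/2}\,\mathbb E\|u_t^\perp\|^p.\tag{31}$$

Since $\alpha\lambda_2\le2\lambda_2/\lambda_1<2$, the restriction of $K_n$ to the modes $k\ge2$ has squared norm at most $Cn^{-a}$, uniformly in large $b$. Put $\Sigma_T=\sum_{t\le T}\mathbb E\|u_t\|^p$. By (4), (19) and $ap/2>1$,
$$\sum_{t\le T}\mathbb E\|u_t^\perp\|^p\le Cb^{-p/2}\,\Sigma_T.$$
Summing (31) and combining the two bounds gives
$$\Sigma_T\le Cb+C\,(b^{1-p}+b^{-p/2})\,\Sigma_T.$$
Since $p>1$, the sums $\Sigma_T$ are bounded in $T$ for large $b$. By (17), SGD is stable.

The transition is therefore at $\kappa=4(p_c-1)=4/(2\nu-1)$. ∎
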